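# Efficient Estimation with Gaussian Tails in Marginal Partially Linear Models for Clustered Data with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Spline generalized estimating equations (GEE) estimate the parametric part of a marginal partially linear model efficiently when the within-cluster covariance is correctly specified. This guarantee concerns fixed confidence levels. With heavy-tailed errors it can fail at error probabilities that are only polynomially small in the number $n$ of clusters. We construct an estimator that uses no covariance model and attains the information bound. Its Studentized tail probabilities match the normal ones on the logarithmic scale, uniformly out to any prescribed $o(\sqrt n)$ standard errors. We assume bounded covariates and cluster sizes, covariance eigenvalues bounded away from zero and infinity, positive information, a smooth link, a nonparametric part of Hölder order above $1/2$, and an error moment of known form just beyond the second. Clusters are independent, and are identically distributed or satisfy a stability condition. The constant in the exponent is locally minimax, no consistent estimator covers all $o(\sqrt n)$ deviations at once, and finite variance alone does not suffice.

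*Key words:* clustered data, generalized estimating equations, heavy tails, moderate deviations, partially linear models, semiparametric efficiency, splines.

*Running Heading:* Efficiency with Gaussian Tails

## 1 Introduction

Efficient estimation in partially linear models for clustered data has been studied with kernels (Lin & Carroll, 2001; Wang *et al.*, 2005) and with piecewise polynomials (Chen & Jin, 2006). Huang *et al.* (2007) treated the problem under conditional moment restrictions alone. For the identity link they proved that the spline GEE estimator satisfies
$$\sqrt n(\hat\beta_{\rm GEE}-\beta)\to N(0,I^{-1}),$$
where $I$ is the efficient information. They require a correct working covariance, bounds on the design densities, and smoothness above $1/2$ for both the nonparametric part and the least favourable direction.

Several of these requirements have since been relaxed. Cheng *et al.* (2014) covered general links and additive models, assuming sub-Gaussian errors. Li (2011) and Cheng *et al.* (2016) estimated the covariance nonparametrically when it is a smooth function of the observation times. Young & Shah (2024) minimized the sandwich variance over a class of weights. For iid data, the sieve estimator of Ai & Chen (2003) is efficient with estimated weights under smoothness and higher moment conditions. The efficiency results in these papers are central limit theorems, so they describe errors of a bounded number of standard deviations.

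The purpose of this paper is to extend the efficiency theorem from fixed confidence levels to error probabilities as small as $e^{-o(n)}$, while discarding the covariance model. Under the conditions of Section 4.1, given any $\bar x_n=o(\sqrt n)$, we construct an asymptotically efficient estimator $\check\beta$ and standard errors $\check\sigma_c/\sqrt n$ such that, for each $c\ne0$,
$$\sup_{0\le x\le \bar x_n}\left|\frac{\log P\{\sqrt n\,c^\top(\check\beta-\beta)>x\check\sigma_c\}}{\log\{1-\Phi(x)\}}-1\right|\to0. \tag{1}$$
The same estimator serves for every $x$, and the errors need barely more than two moments. For the spline GEE estimator, even with the true covariance, (1) can fail once $x$ is of larger order than $\sqrt{\log n}$ (Section 5). For iid clusters we need no design density, and no smoothness of the covariance or of the least favourable direction. We also prove converses concerning the constant, the range and the moment condition.

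The closest results on tails concern the mean of a distribution. Catoni (2012) and Lee & Valiant (2022) obtained the Gaussian constant with estimators tuned to one confidence level. Devroye *et al.* (2016) studied estimators valid at many levels, and obtained nearly the Gaussian constant under bounded kurtosis. Hsu & Sabato (2016) proved exponential bounds for heavy-tailed linear regression, without the efficient constant. Moderate deviation efficiency for finite-dimensional models appears in Otsu (2011) and Ermakov (2012). We know of no result like (1) for a model with an unknown regression function and an unknown covariance.

Our construction borrows three ideas. The first is to replace an unknown covariance by a growing list of instruments, as in Qu *et al.* (2000) and Donald *et al.* (2003). The second is to combine asymptotically normal subsample estimates robustly, as in Minsker (2019). The third is to compare estimates across scales, as in Lepski (1991) and Devroye *et al.* (2016). The new step is a telescoping sum of clipped differences between scales, which loses nothing in the constant at any scale.

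Section 2 gives the model and Section 3 the estimator. The results are in Section 4, followed by an example in Section 5 and remarks in Section 6. Proofs are in the Appendix.

## 2 The Model

There are $n$ independent clusters. Cluster $i$ has responses $Y_{ij}$ and covariates $X_{ij}\in\mathbb R^p$ and $T_{ij}\in[0,1]$, for $j=1,\dots,m_i$. Stack these as $Y_i$, $X_i$ and $T_i$. Let $Z_i$ consist of $m_i$, $X_i$, $T_i$ and any further recorded covariates. The size $m_i$ may be random. For a known inverse link $\mu$, we assume
$$E(Y_{ij}\mid Z_i)=\mu(\eta_{ij}),\qquad \eta_{ij}=X_{ij}^\top\beta+\theta(T_{ij}). \tag{2}$$
Functions of a scalar act on vectors entrywise. Put
$$e_i=Y_i-\mu(\eta_i),\qquad \Sigma_i=\mathrm{var}(Y_i\mid Z_i),\qquad \Delta_i=\mathrm{diag}\{\mu'(\eta_{ij})\},$$
$$\varepsilon_i=\Delta_i^{-1}e_i,\qquad Q_i=\Delta_i\Sigma_i^{-1}\Delta_i .$$
Thus $\mathrm{var}(\varepsilon_i\mid Z_i)=Q_i^{-1}$.

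For arrays $u=(u_i)$ and $v=(v_i)$ whose $i$th blocks have $m_i$ rows, write
$$\langle u,v\rangle_n=n^{-1}\sum_iu_i^\top v_i,\qquad \|u\|_n^2=\mathrm{tr}\langle u,u\rangle_n,\qquad \|u\|^2=E\|u\|_n^2 .$$
The least favourable direction $\varphi_n^*:[0,1]\to\mathbb R^p$ minimizes the trace of $E\langle X-\varphi(T),Q\{X-\varphi(T)\}\rangle_n$. Define $A_i^*=Q_i\{X_i-\varphi_n^*(T_i)\}$. The normal equations give $E\langle A^*,g(T)\rangle_n=0$ whenever $\|g(T)\|<\infty$, and hence
$$I_n:=E\langle A^*,Q^{-1}A^*\rangle_n=E\langle A^*,X\rangle_n. \tag{3}$$
The efficient score is $\sum_iA_i^{*\top}\varepsilon_i$ and the efficient information is $nI_n$ (Huang *et al.*, 2007, Section 4.4). We write $\mathbb I$ for an identity matrix.

## 3 The Estimation Method

### 3.1 Spline estimating equations with many instruments

Let $\psi$ be the known function in condition (C4) below. Set
$$\ell=\min\{\psi(n^{1/4}),\log n\},\qquad K_0=\lceil\sqrt n/\ell\rceil,\qquad K=\lceil n/\ell\rceil .$$
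Choose nondecreasing integers $L=L(n)\to\infty$ with $\log L=o(\log\ell)$. Let $\rho$ be the largest number not exceeding $L$ such that $\mu'$, $1/\mu'$ and $|\mu''|$ are at most $L$ on $[-\rho,\rho]$. Then $\rho\to\infty$.

*Pilot fit.* Let $\mathbb V$ be the linear space of arrays $X_{ij}^\top b+g(T_{ij})$, where $g$ is a spline of degree zero on $K_0$ equal intervals. Let $\mathsf M$ be a primitive of $\mu$. Define $\tilde\eta$ as the minimizer of
$$\sum_{i,j}\{\mathsf M(v_{ij})-Y_{ij}v_{ij}\}$$
over $v\in\mathbb V$ with $\max_{i,j}|v_{ij}|\le\rho$. This is a constrained working independence fit. Form
$$\hat\varepsilon_{ij}=\frac{Y_{ij}-\mu(\tilde\eta_{ij})}{\mu'(\tilde\eta_{ij})},\qquad Y_{ij}^*=\tilde\eta_{ij}+\hat\varepsilon_{ij}.$$

*Instruments.* An instrument assigns to covariates $Z$ a vector in $[-1,1]^m$, where $m$ is the cluster size. Fix a sequence of instruments whose linear span approximates every continuous vector-valued function of $Z$ uniformly on compact sets. For example, list all instruments that vanish except at one cluster size and one position, where they equal $\cos(q^\top Z)$ or $\sin(q^\top Z)$ with $q$ rational.

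Let $a_i$ be the $m_i\times L$ matrix of the first $L$ instruments. Divide $[0,1]$ into $K$ equal cells. Let $\hat\Pi$ replace each row of an array by the average of the rows whose $T_{ij}$ lie in the same cell. Put $\hat a=a-\hat\Pi a$ and
$$G=\langle\hat a,X\rangle_n,\qquad \hat S=n^{-1}\sum_i\hat a_i^\top\hat\varepsilon_i\hat\varepsilon_i^\top\hat a_i,\qquad \hat W=(\hat S+\mathbb I/L)^{-1}.$$
The first-stage estimator and its variance estimate are
$$\hat\beta=\hat\Gamma\langle\hat a,Y^*\rangle_n,\qquad \hat\Omega=\hat\Gamma\hat S\hat\Gamma^\top,\qquad\text{where }\ \hat\Gamma=(G^\top\hat WG)^{-1}G^\top\hat W. \tag{4}$$
If any step is undefined, set $\hat\beta=0$ and $\hat\Omega=\mathbb I$.

### 3.2 Combining scales

Choose $k_n=2^{\bar r}$ with $k_n\to\infty$ and $k_n=o(n)$. For $0\le r\le\bar r$, put $s_r=n2^{-r}$ and split the clusters into the runs
$$\{i:(b-1)s_r<i\le bs_r\},\qquad b=1,\dots,2^r .$$
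Let $\hat\beta_{r,b}$ and $\hat\Omega_{r,b}$ be (4) computed from run $b$, with the tuning appropriate to its length. Let $\tilde\beta_r$ be the coordinatewise median of the $\hat\beta_{r,b}$ over $b$. Write $[v]_M$ for the vector $v$ with each coordinate clipped to $[-M,M]$. With $M_r=\log L(\lfloor s_r\rfloor)$, define
$$\bar\beta_r=\tilde\beta_r+2^{-r}\sum_b[\hat\beta_{r,b}-\tilde\beta_r]_{M_r/\sqrt{s_r}} .$$
In particular, $\bar\beta_0=\hat\beta$. The final estimator is
$$\check\beta=\bar\beta_{\bar r}+\sum_{r=0}^{\bar r-1}[\bar\beta_r-\bar\beta_{r+1}]_{1/\sqrt{s_r}}. \tag{5}$$
For $c\ne0$, let $\check\sigma_c^2$ be the median of the $c^\top\hat\Omega_{\bar r,b}c$ over $b$.

When no term of (5) is clipped, the sum telescopes to $\hat\beta$. The role of $\bar\beta_r$ is to control deviations of about $2^{r/2}$ standard errors. The terms built from longer runs can move it by only a bounded multiple of that amount.

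## 4 Asymptotic Results

### 4.1 Assumptions

The laws of the clusters, including $\beta$ and $\theta$, may depend on $n$. The constants below depend on neither $i$ nor $n$, and are not known to the statistician.

**(C1)** The $m_i$ and $Z_i$ are bounded. The function $\mu$ is twice continuously differentiable on $\mathbb R$, with $\mu'>0$.

**(C2)** We have $|\beta|+\sup|\theta|\le C$, and $|\theta(t)-\theta(t')|\le C|t-t'|^\alpha$ for some $\alpha\in(1/2,1]$.

**(C3)** The eigenvalues of $\Sigma_i$ lie in $[1/C,C]$.

**(C4)** We have $E\{|e_i|^2\psi(|e_i|)\}\le C$, where $\psi:[0,\infty)\to[0,\infty)$ is known, concave, increasing and unbounded.

Examples are $\psi(u)=u^{0.01}$ and $\psi(u)=\log\{1+\log(1+u)\}$.

**(C5)** The matrices $I_n$ converge to a positive definite matrix $I$. For each $\epsilon>0$ there are a fixed Lipschitz function $h$ and a fixed $p$-column function $B(Z)$, with columns in the span of the instruments, such that for all large $n$
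$$\|A^*-B\|+\|\varphi_n^*(T)-h(T)\|\le\epsilon .$$

**(C6)** Condition (C5) remains true, with the same $I$, $h$ and $B$, when the full sample is replaced by any run of consecutive clusters whose length tends to infinity.

For iid clusters from a fixed law, **(C5) and (C6) reduce to positive definiteness of $I$**, because continuous functions are dense in $L_2$. Unequal cluster sizes are included. The two conditions are needed in their general form only when the laws vary with $i$ or $n$. For example, given positive information, they hold when the law of a cluster depends only on its size and the sizes repeat periodically.

### 4.2 Efficiency without a covariance model

**Theorem 1.** *Under (C1)–(C5),*
$$\sqrt n(\hat\beta-\beta)=I^{-1}n^{-1/2}\sum_iA_i^{*\top}\varepsilon_i+o_P(1)\to N(0,I^{-1}),$$
*and $\hat\Omega\to I^{-1}$ in probability. Moreover, for every $\lambda>0$,*
$$\limsup_nE\exp\big[\lambda\min\{\sqrt n|\hat\beta-\beta|,\log L\}\big]<\infty. \tag{6}$$

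The point of (6) is that the truncation level $\log L$ is known. No known rate is available for the convergence to the efficient influence function, and none is needed.

### 4.3 Efficiency in the tails

The next theorem is the main result.

**Theorem 2.** *Assume (C1)–(C6), and let $k_n\to\infty$ with $k_n=o(n)$.*

*(i) We have $P(\check\beta=\hat\beta)\to1$. In particular, $\check\beta$ attains the information bound.*

*(ii) If $x_n\to\infty$ and $x_n^2=O(k_n)$, then for every Borel set $F\subset\mathbb R^p$, the lower and upper limits of*
$$x_n^{-2}\log P\{\sqrt n(\check\beta-\beta)\in x_nF\}$$
*lie between $-\inf_{u\in\mathrm{int}F}u^\top Iu/2$ and $-\inf_{u\in\mathrm{cl}F}u^\top Iu/2$.*

*(iii) Relation (1) holds for every $c\ne0$ whenever $\bar x_n^2=O(k_n)$.*

Any prescribed $\bar x_n=o(\sqrt n)$ is covered by a suitable $k_n$. Let $z_\delta$ denote the upper $\delta$-quantile of $N(0,1)$.

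**Corollary 1.** *Under the conditions of Theorem 2, fix $c\ne0$ and $\epsilon>0$. For all large $n$, and simultaneously for all $\delta\in[e^{-k_n},1/2]$,*
$$P\big\{|c^\top(\check\beta-\beta)|>(1+\epsilon)z_{\delta/2}\,\check\sigma_c/\sqrt n\big\}\le\delta .$$

### 4.4 Optimality

The constant in Theorem 2 cannot be improved locally by any estimator, including one tuned to a single confidence level.

**Theorem 3.** *Let $P$ be a fixed law for iid clusters that satisfies (C1)–(C4) with $I$ positive definite. Fix $c\ne0$ and $\epsilon>0$, and put $\sigma^2=c^\top I^{-1}c$. Let $x_n\to\infty$ with $x_n=o(\sqrt n)$. There are laws $P_n^\pm\to P$ in total variation, with coefficients $\beta_n^\pm$, whose iid samples satisfy (C1)–(C6) with the same $I$ and $\psi$ and have the following property. For every sequence of estimators $t_n$ and all large $n$,*
$$\max_\pm\,(P_n^\pm)^n\big\{\sqrt n\,|t_n-c^\top\beta_n^\pm|\ge\sigma x_n\big\}\ge e^{-(1+\epsilon)x_n^2/2}.$$

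If $x_n^2=O(k_n)$, Theorem 2 applies under $P_n^\pm$. It shows that both probabilities equal $e^{-\{1+o(1)\}x_n^2/2}$ for $t_n=c^\top\check\beta$.

The other two converses already hold in a small submodel $\mathcal P_0$ with iid clusters, $m=p=1$ and the identity link. In this submodel:

- $T$ is uniform on $[0,1]$;
- $Y=XU$, where $X$ is a fair sign independent of $(T,U)$;
- $E(U\mid T)=\beta$, and $v(T)=\mathrm{var}(U\mid T)$ is bounded away from zero and infinity.

Then $\theta=\varphi^*=0$ and $I=\int_0^1v(t)^{-1}dt$. Each law in $\mathcal P_0$ satisfies all our conditions except possibly (C4).

**Theorem 4.** *(i) Let $t_n$ be consistent at every law in $\mathcal P_0$ with $E|Y|^3<\infty$. At one such law there is a sequence $x_n\to\infty$ with $x_n=o(\sqrt n)$ and*
$$x_n^{-2}\log P\{\sqrt n(t_n-\beta)>x_n\}\to0 .$$

*(ii) Suppose that $\sqrt n(t_n-\beta)\to N(0,I^{-1})$ at every law in $\mathcal P_0$ with bounded $Y$. Then there is a law in $\mathcal P_0$, with $1\le v\le4$, under which $\sqrt n(t_n-\beta)$ is not bounded in probability.*

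Part (i) shows that some upper limit $\bar x_n=o(\sqrt n)$ must be fixed in advance. Part (ii) locates the moment boundary for efficiency with unknown covariance. Any known $\psi$ suffices, however slowly it grows, but bounded conditional variance does not. At the law in (ii), least squares is $\sqrt n$-consistent, so the failure is the price of seeking efficiency.

### 4.5 Discussion

*Relation to the spline GEE theorem.* Consider Corollary 1 of Huang *et al.* (2007) under their smoothness condition (C6)′, with $\varphi^*$ a fixed function and the $\Sigma_i$ known. Append the entries of $\Sigma_i$ to $Z_i$. Then $A_i^*$ is a continuous function of $Z_i$, and our (C5) follows. The same holds without knowledge of $\Sigma_i$ if it is a fixed continuous function of the covariates, as in the usual parametric families.

Theorem 1 therefore gives their conclusion for non-identically distributed clusters, with (C4) as the one added assumption. Theorem 4(ii) shows that (C4) cannot be dropped when the covariance is unrestricted. For non-identically distributed clusters, Theorem 2 also needs (C6).

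*Choice of tuning constants.* The construction does not use $\alpha$ or the constants in (C1)–(C4). Our sequences were chosen for the proofs, and $L$ grows very slowly. The results are asymptotic, and we make no claim about performance in small samples.

## 5 An Example

Take the law in $\mathcal P_0$ under which $U$ is independent of $T$ and has the Student distribution with five degrees of freedom. Then $\beta=0$ and $\sigma^2=I^{-1}=5/3$.

The spline GEE estimator with the true variance has the form $\sum_iw_iY_i$, where the weights depend only on the covariates and $\sum_iw_iX_i=1$. Hence $\max_i|w_i|\ge1/n$. Given the covariates, the summands are independent and symmetric. It follows that, for $x\le\sqrt n$ and some $c_0>0$,
$$P(\sqrt n\,|\hat\beta_{\rm GEE}|>\sigma x)\ge\tfrac12P(|U|>\sigma x\sqrt n)\ge c_0n^{-5}.$$
So its tails are not Gaussian when $x^2/\log n\to\infty$, and no fixed inflation of its Wald interval gives coverage $1-n^{-6}$. By contrast, if $k_n\ge\sqrt n$, Theorem 2 gives
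$$P(\sqrt n\,|\check\beta|>\sigma n^{1/4})=\exp[-\{1/2+o(1)\}\sqrt n\,].$$

## 6 Concluding Remarks

The information bound of the marginal partially linear model governs more than the limiting variance. Under (C1)–(C6) it also gives the best attainable tail exponent, for errors with barely more than two moments and an unknown covariance.

The proof of Theorem 2 uses only the conclusions of Theorem 1 and the independence of the runs. The same combination step is therefore available in other models once these conclusions are established. We have not treated growing cluster sizes or several nonparametric components.

## Appendix

### A.1 Preliminary Lemmas

Throughout, $n$ is large and $C$ is a constant that may change between occurrences. By (C1)–(C3), the eigenvalues of $\Delta_i$ and $Q_i$ are bounded away from zero and infinity. The array $\hat a$ depends only on the covariates, and its entries lie in $[-2,2]$.

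Call an event *typical* if its complement has probability $o(L^{-c})$ for every $c>0$. Call $V_n$ *negligible* if $\{|V_n|\le L^{-c}\}$ is typical for every $c>0$. Since $\log L=o(\log\ell)$, Markov's inequality shows that $V_n$ is negligible whenever
$$E|V_n|^q\le L^C\ell^{-\delta}\quad\text{for some }q,\delta>0 .$$
Negligibility is preserved by sums of at most $L^C$ uniformly negligible terms, by positive powers, and by multiplication by a variable with first absolute moment $O(L^C)$. We also use
$$E\{|e_i|^21(|e_i|>n^{1/4})\}\le C/\ell, \tag{A.1}$$
which follows from (C4).

**Lemma A.1.** *There is $\bar\eta\in\mathbb V$, depending only on the covariates, with $\max|\bar\eta_{ij}-\eta_{ij}|\le CK_0^{-\alpha}$. The variables $\sqrt n\|\tilde\eta-\bar\eta\|_n^2$ and $\sqrt n\|\tilde\eta-\eta\|_n^2$ are negligible.*

*Proof.* Obtain $\bar\eta$ by replacing $\theta$ with its value at the midpoint of each of the $K_0$ intervals. This array is feasible because $\rho\to\infty$. Let $P_{\mathbb V}$ be the orthogonal projection onto $\mathbb V$. Since $\mathsf M''\ge1/L$ on $[-\rho,\rho]$, comparing the criterion at $\tilde\eta$ and $\bar\eta$ gives
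$$\frac{\|\tilde\eta-\bar\eta\|_n^2}{2L}\le\langle Y-\mu(\bar\eta),\tilde\eta-\bar\eta\rangle_n\le(\|P_{\mathbb V}e\|_n+CK_0^{-\alpha})\|\tilde\eta-\bar\eta\|_n .$$
By (C3), $E\|P_{\mathbb V}e\|_n^2\le C(p+K_0)/n$. Also $K_0^{-2\alpha}=o(n^{-1/2}/\ell)$, because $\alpha>1/2$ and $\ell\le\log n$. Thus $E\sqrt n\|\tilde\eta-\bar\eta\|_n^2\le CL^2/\ell$, and both assertions follow. ∎

**Lemma A.2.** *The vector $\sqrt n\{\langle\hat a,Y^*\rangle_n-G\beta-\langle\hat a,\varepsilon\rangle_n\}$ is negligible.*

*Proof.* Let $w=1/\mu'$ on $[-\rho,\rho]$, extended continuously by constants. Then $w\le L$, and $w$ has Lipschitz constant at most $L^3$. Taylor's theorem gives
$$Y^*_{ij}=\eta_{ij}+q_{ij}+w(\tilde\eta_{ij})e_{ij},\qquad |q_{ij}|\le L^2(\tilde\eta_{ij}-\eta_{ij})^2 .$$
The contribution of $q$ is negligible by Lemma A.1. The rows of $\hat a$ sum to zero within each cell, so
$$\sqrt n|\langle\hat a,\theta(T)\rangle_n|\le L^C\sqrt nK^{-\alpha},$$
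which is also negligible.

It remains to treat $\sqrt n\langle\hat a,\{w(\tilde\eta)-w(\eta)\}e\rangle_n$. With $\bar\eta$ in place of $\tilde\eta$, this has conditional mean zero and second moment at most $L^CK_0^{-2\alpha}$.

For the difference, fix an instrument $k$ and a position $j$, and sum over the clusters with $m_i\ge j$. The event $\|\tilde\eta-\bar\eta\|_n\le n^{-1/4}$ is typical. On it, the corresponding part of the difference is bounded by
$$D=\sup_{v\in\mathbb V,\ \|v\|_n\le n^{-1/4}}\Big|n^{-1/2}\sum_i\hat a_{ijk}e_{ij}\{w(\bar\eta_{ij}+v_{ij})-w(\bar\eta_{ij})\}\Big| .$$
Given the covariates, the summands are independent and centred. We symmetrize with independent fair signs $\sigma_i$ and apply the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). It states that
$$E\sup_t\Big|\sum_i\sigma_if_i(t_i)\Big|\le2E\sup_t\Big|\sum_i\sigma_it_i\Big|$$
when the $f_i$ are 1-Lipschitz and vanish at zero. Taking $t_i=2L^3|e_{ij}|v_{ij}$ yields
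$$ED\le CL^3E\sup_v\Big|n^{-1/2}\sum_i\sigma_i|e_{ij}|v_{ij}\Big|\le CL^3n^{-1/4}(p+K_0)^{1/2}\le CL^3\ell^{-1/2}.$$
The middle step is the projection bound used in Lemma A.1. Summing over the $O(L)$ pairs $(j,k)$ completes the proof. ∎

**Lemma A.3.** *With $S=\langle\hat a,Q^{-1}\hat a\rangle_n$, the matrix $\hat S-S$ is negligible.*

*Proof.* We have
$$|\hat\varepsilon_{ij}-\varepsilon_{ij}|\le L^2|\tilde\eta_{ij}-\eta_{ij}|+|e_{ij}|\min(L^3|\tilde\eta_{ij}-\eta_{ij}|,L).$$
Splitting according to whether $|e_i|\le n^{1/4}$ gives
$$\|\hat\varepsilon-\varepsilon\|_n^2\le L^C\Big\{\sqrt n\|\tilde\eta-\eta\|_n^2+n^{-1}\sum_i|e_i|^21(|e_i|>n^{1/4})\Big\}.$$
This is negligible by Lemma A.1 and (A.1). By the Cauchy–Schwarz inequality, we may therefore replace $\hat\varepsilon$ by $\varepsilon$ in $\hat S$.

The resulting matrix has conditional mean $S$. Split its summands in the same way and centre each part conditionally. The average of the first parts has second moment at most $L^Cn^{-1/2}$. The average of the second parts has first absolute moment at most $L^C/\ell$. ∎

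**Lemma A.4.** *Let $W=(S+\mathbb I/L)^{-1}$ and $H=G^\top WG$. For every $\epsilon>0$, the event $H\ge I-\epsilon\mathbb I$ is typical.*

*Proof.* Take $B$ from (C5) for a small $\epsilon$. It is bounded, and $B_i=a_i\Theta$ for a matrix $\Theta$ whose norm does not depend on $n$. Thus $\hat a\Theta=B-\hat\Pi B$.

Let $\Pi$ be the projection, in the norm $\|\cdot\|$, onto arrays of the form $g(T_{ij})$. It is a conditional expectation under the pooled law of the observations, so $\Pi B$ is bounded. The normal equations give $\Pi A^*=0$, and hence $\|\Pi B\|\le\epsilon$.

Let $f$ be a column of $B-\Pi B$. For a cell $J$, let $f_J$ be the total of $f$ over the $N_J$ observations in $J$. Then $f_J$ is a sum of independent cluster contributions, with $Ef_J=0$ and $Ef_J^2=O(EN_J)$. Therefore
$$E\|\hat\Pi f\|_n^2=E\,n^{-1}\sum_{J:N_J>0}\frac{f_J^2}{N_J}\le\frac{\sup|f|}{n}\sum_JE|f_J|=O\{(K/n)^{1/2}\}.$$
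So $\|\hat\Pi(B-\Pi B)\|_n$ is negligible. Also $\|\hat\Pi\Pi B\|_n\le\|\Pi B\|_n$. Chebyshev's inequality for $\|\Pi B\|_n^2$ now shows that $\|\hat\Pi B\|_n\le2\epsilon$ is typical.

The matrices $\langle B,X\rangle_n$ and $\langle B,Q^{-1}B\rangle_n$ are averages of bounded independent terms. By (3), their means are within $C\epsilon$ of $I_n$, where $C$ does not depend on $\epsilon$. On a typical event, both $\Theta^\top G$ and $\Theta^\top(S+\mathbb I/L)\Theta$ are thus within $C\epsilon$ of $I$. The matrix Cauchy–Schwarz inequality gives
$$H\ge G^\top\Theta\{\Theta^\top(S+\mathbb I/L)\Theta\}^{-1}\Theta^\top G\ge I-C\epsilon\mathbb I .$$
As $\epsilon$ is arbitrary, the lemma follows. ∎

### A.2 Proof of Theorem 1

The event $\mathcal E=\{H\ge I/2\}$ is typical and depends only on the covariates. Put $\Gamma=H^{-1}G^\top W$ on $\mathcal E$ and $\Gamma=0$ elsewhere. Let $\hat A=\hat a\Gamma^\top$, whose entries are bounded by $L^C$.

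Both $W$ and $\hat W$ have operator norm at most $L$, and $\hat W-W=\hat W(S-\hat S)W$. By Lemma A.3, $\hat\Gamma-\Gamma$ is negligible. Since $\hat\Gamma G=\mathbb I$ on a typical event, Lemma A.2 gives
$$\sqrt n(\hat\beta-\beta)=\sqrt n\langle\hat A,\varepsilon\rangle_n+\text{a negligible term}. \tag{A.2}$$
The leading term has conditional variance $R=\Gamma S\Gamma^\top$, and $R\le H^{-1}$ on $\mathcal E$. Hence $R\le2I^{-1}$ and $\|\hat A\|_n\le C$ always. Lemma A.4 gives $R\le I^{-1}+o_P(1)$. Also $\hat\Omega-R$ is negligible.

*Efficiency.* Let $A^\dagger=A^*I^{-1}$. The conditional variance of $\sqrt n\langle\hat A-A^\dagger,\varepsilon\rangle_n$ is
$$R-F_n-F_n^\top+\langle A^\dagger,Q^{-1}A^\dagger\rangle_n,\qquad F_n=\langle\hat A,X-\varphi_n^*(T)\rangle_nI^{-1}. \tag{A.3}$$
The last term of (A.3) tends to $I^{-1}$ in probability. Indeed, (C5) approximates it in $L_1$ by averages of bounded independent terms.

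On $\mathcal E$ we have $\langle\hat A,X\rangle_n=\mathbb I$. For $h$ as in (C5), centring within cells gives $\langle\hat A,h(T)\rangle_n=O(1/K)$, while
$$E|\langle\hat A,\varphi_n^*(T)-h(T)\rangle_n|\le C\epsilon .$$
Thus $F_n\to I^{-1}$ in probability.

The matrix (A.3) is positive semidefinite and equals $R-I^{-1}+o_P(1)$. The upper bound on $R$ forces it to tend to zero. This proves the expansion and the consistency of $\hat\Omega$.

Finally, $\sqrt n\langle A^*,\varepsilon\rangle_n$ is within $C\epsilon$ in $L_2$ of $\sqrt n\langle B,\varepsilon\rangle_n$. The latter has variance $I+O(\epsilon)$, and satisfies Lindeberg's condition by (C4). Letting $\epsilon\downarrow0$ gives asymptotic normality.

*The bound (6).* Let $\varepsilon_i'$ be $\varepsilon_i1(|e_i|\le n^{1/4})$ minus its conditional mean given $Z_i$. Put $U_n=\sqrt n\langle\hat A,\varepsilon'\rangle_n$. By (A.1), the difference between $U_n$ and the leading term of (A.2) has second moment at most $L^C/\ell$. So $\sqrt n(\hat\beta-\beta)-U_n$ is negligible.

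Given the covariates, $U_n$ is a sum of independent centred terms. They are bounded by $L^Cn^{-1/4}\to0$ and have total variance at most $C$. For each fixed vector $u$, it follows that $Ee^{u^\top U_n}\le e^{C|u|^2}$ for large $n$. Hence $Ee^{\lambda|U_n|}=O(1)$. The expectation in (6) is at most
$$e^\lambda Ee^{\lambda|U_n|}+L^\lambda P\{|\sqrt n(\hat\beta-\beta)-U_n|>1\}=O(1).\qquad∎$$

### A.3 Proofs of Theorem 2 and Corollary 1

In this subsection, $|\cdot|$ is the maximum norm. Put
$$\xi_{r,b}=\sqrt{s_r}(\hat\beta_{r,b}-\beta),\qquad \zeta_{r,b}=[\xi_{r,b}]_{M_r},\qquad \bar\zeta_r=2^{-r}\sum_b\zeta_{r,b}.$$
All runs have length at least $\lfloor n/k_n\rfloor\to\infty$, so $\min_rM_r\to\infty$. By (C6), Theorem 1 applies to every sequence of runs. Its conclusions therefore hold uniformly in $r$ and $b$, and give the following facts.

(a) $\xi_{r,b}\to N(0,I^{-1})$ in distribution, and $\hat\Omega_{r,b}\to I^{-1}$ in probability.

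(b) For each $\lambda$, the expectations $E\exp(\lambda|\zeta_{r,b}|)$ are eventually bounded.

(c) $\xi_{r,b}-(\xi_{r+1,2b-1}+\xi_{r+1,2b})/\sqrt2\to0$ in probability, for $r<\bar r$.

To see (c), note that each $\xi_{r,b}$ equals $s_r^{-1/2}I^{-1}\sum_iB_i^\top\varepsilon_i$, summed over its run, up to an $o_P(1)$ term and a term of $L_2$ norm $O(\epsilon)$. The function $B$ is common to all runs, so these sums cancel in (c). By (a), the variables $\zeta_{r,b}$ have the same normal limit and also satisfy (c).

Call variables $V_r$ *exponentially small* if, for all $\epsilon,\Lambda>0$ and all large $n$,
$$P(|V_r|>\epsilon)\le e^{-\Lambda2^r}\quad\text{for every }r\text{ under consideration}.$$
We use the following criterion. Suppose that $V_r=2^{-r}\sum_bV_{r,b}$, with terms independent over $b$. Suppose that, uniformly in $r$ and $b$, the terms tend to zero in probability and have eventually bounded exponential moments of every order. Then for each $\lambda$, eventually $Ee^{\lambda|V_{r,b}|}\le2$. Therefore
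$$P(|V_r|>\epsilon)\le(2e^{-\lambda\epsilon})^{2^r},$$
and $V_r$ is exponentially small.

*Step 1: each scale.* The criterion applies to
$$V_r=2^{-r}\sum_bM_r1(|\xi_{r,b}|>M_r/2),$$
because its terms are at most $2|\zeta_{r,b}|$ and tend to zero in probability.

If $V_r\le1$, fewer than half of the runs have $|\xi_{r,b}|>M_r/2$. Then $\sqrt{s_r}|\tilde\beta_r-\beta|\le M_r/2$. Runs with $|\xi_{r,b}|\le M_r/2$ are clipped neither in $\bar\beta_r$ nor in $\bar\zeta_r$. For every other run, the two clipped values differ by at most $3M_r$ after scaling. Thus $|\sqrt{s_r}(\bar\beta_r-\beta)-\bar\zeta_r|\le3V_r$ on this event, and
$$\sqrt{s_r}(\bar\beta_r-\beta)-\bar\zeta_r\quad\text{is exponentially small}. \tag{A.4}$$

*Step 2: adjacent scales.* We have
$$\bar\zeta_r-\sqrt2\,\bar\zeta_{r+1}=2^{-r}\sum_b\big\{\zeta_{r,b}-(\zeta_{r+1,2b-1}+\zeta_{r+1,2b})/\sqrt2\big\}.$$
The $b$th term uses only the $b$th run at level $r$. By (b), (c) and the criterion, the average is exponentially small. Together with (A.4), this shows that $\sqrt{s_r}(\bar\beta_r-\bar\beta_{r+1})$ is exponentially small.

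Let $\mathcal E_r$ be the event that no term of (5) with index at least $r$ is clipped. For every $\Lambda\ge1$, all large $n$ and all $r\le\bar r$,
$$P(\mathcal E_r^c)\le\sum_{r'\ge r}e^{-\Lambda2^{r'}}\le2e^{-\Lambda2^r}. \tag{A.5}$$
On $\mathcal E_0$ we have $\check\beta=\hat\beta$, which proves (i). On $\mathcal E_r$, the terms with index at least $r$ telescope, so
$$|\check\beta-\bar\beta_r|\le\sum_{r'<r}s_{r'}^{-1/2}\le3s_r^{-1/2}. \tag{A.6}$$

*Step 3: the tails.* Fix a small $\delta>0$. Choose $r$ with $\delta x_n^2/2<2^r\le\delta x_n^2$. Since $x_n^2=O(k_n)$, we have $r\le\bar r$ when $\delta$ is small enough. Put $\gamma=2^{r/2}/x_n$, which lies in $(\sqrt{\delta/2},\sqrt\delta\,]$. By (A.4)–(A.6),
$$x_n^{-2}\log P\big\{|\sqrt n(\check\beta-\beta)/x_n-\gamma\bar\zeta_r|>4\sqrt\delta\big\}\to-\infty. \tag{A.7}$$

By (a) and (b), the moment generating functions of the $\zeta_{r,b}$ converge to that of $N(0,I^{-1})$, uniformly in $b$ and on compact sets. Independence gives
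$$x_n^{-2}\log E\exp(x_n^2u^\top\gamma\bar\zeta_r)=\gamma^2\,2^{-r}\sum_b\log E\exp(u^\top\zeta_{r,b}/\gamma)\to u^\top I^{-1}u/2 .$$
The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $\gamma\bar\zeta_r$ satisfies the bounds in (ii), for every such $\delta$.

By (A.7), the upper bound transfers to $\sqrt n(\check\beta-\beta)/x_n$ after $F$ is enlarged by $4\sqrt\delta$. The lower bound transfers after $F$ is shrunk by the same amount. The rate function is continuous and has compact level sets, so letting $\delta\downarrow0$ proves (ii).

*Step 4: Studentization.* Let $\sigma^2=c^\top I^{-1}c$. Apply the criterion to the indicators of $|c^\top\hat\Omega_{\bar r,b}c-\sigma^2|>\epsilon$. For every $\Lambda$ and all large $n$, this gives
$$P(|\check\sigma_c^2-\sigma^2|>\epsilon)\le e^{-\Lambda k_n}.$$
It suffices to verify the convergence in (1) along subsequences on which $x=x_n\le\bar x_n$ converges in $[0,\infty]$. For a finite limit, use (i) and Theorem 1. For an infinite limit, use the last display, part (ii) for half-spaces, and $\log\{1-\Phi(x)\}\sim-x^2/2$. This proves (iii).

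For Corollary 1, note that $z_{\delta/2}^2=O(k_n)$ over the stated range. The ratio
$$\frac{\log[1-\Phi\{(1+\epsilon)z\}]}{\log\{1-\Phi(z)\}}$$
is continuous and exceeds 1 on $z\ge z_{1/4}$, and it tends to $(1+\epsilon)^2$. It is therefore bounded below by a constant greater than 1. Applying (iii) to $c$ and $-c$ bounds each tail by $\delta/2$. ∎

### A.4 Proof of Theorem 3

We drop the cluster index. Put $b=I^{-1}c/\sigma$, so that $c^\top b=\sigma$ and $b^\top Ib=1$. Approximate $b^\top\varphi^*$ in $L_2$ by a Lipschitz function $g$, closely enough that $d=Xb-g(T)$ satisfies
$$J:=E\,d^\top Qd\le1+\epsilon/2 .$$
For $\tau=\pm x_n/\sqrt n$ we construct a law $P_\tau$ with parameters $\beta+\tau b$ and $\theta-\tau g$, and with the same covariate law as $P$. The conditional mean must move by
$$D=\mu(\eta+\tau d)-\mu(\eta)=\tau\Delta d+O(\tau^2).$$

Let $u=\delta/|\tau|$. Let $e'$ be $e1(|e|\le u)$ minus its conditional mean, and put $s=D^\top\Sigma^{-1}e'$. Fix $\delta$ so small that $|s|\le1/4$. Under the law $(1+s)P$, the conditional mean of $e$ is $D-v$, where
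$$v=E\{ee^\top1(|e|>u)\mid Z\}\Sigma^{-1}D .$$
Let $\kappa=E\{|e|^21(|e|>u)\mid Z\}$. Then
$$\kappa\le C,\qquad |v|\le C|\tau|\kappa,\qquad E\kappa\le C/\psi(u)\to0 .$$
Define $P_\tau$ as follows. Given $Z$, draw $e$ from $(1+s)P$ with probability $1-\pi$, where $\pi=\tau^2\kappa$. With probability $\pi$, set $e=D-v+v/\pi$, a value of size $O(1/|\tau|)$. The conditional mean of $e$ is now exactly $D$, so (2) holds. Clearly $P_\tau\to P$ in total variation.

*The conditions.* Conditions (C1) and (C2) are immediate. The conditional law dominates one half of that under $P$, and the added atom contributes at most $C\kappa$ to the conditional second moment. This gives (C3). By concavity of $\psi$, the atom contributes at most
$$CE\kappa\cdot\psi(C/|\tau|)\le C\,\frac{\psi(C/|\tau|)}{\psi(\delta/|\tau|)}=O(1)$$
to the moment in (C4), and the rest of that moment is bounded.

Dominated convergence gives $E|s||e|^2\to0$. Together with $E\kappa\to0$, this shows that $Q_\tau\to Q$ boundedly in probability. The normal equations give
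$$\|\varphi_\tau^*(T)-\varphi^*(T)\|\le C\|(Q_\tau-Q)\{X-\varphi^*(T)\}\|\to0 .$$
Hence $A_\tau^*\to A^*$ in $L_2$ and $I_\tau\to I$. This proves (C5) and (C6).

*The lower bound.* We have $P_\tau^n\ge e^{\mathcal L}P^n$, where
$$\mathcal L=\sum_i\log\{(1-\pi_i)(1+s_i)\}.$$
Under $P$, dominated convergence gives
$$Es=0,\qquad Es^2=\tau^2\{J+o(1)\},\qquad E|s|^3=o(\tau^2),\qquad E\pi=o(\tau^2).$$
Thus $E\mathcal L=-x_n^2\{J/2+o(1)\}$ and $\mathrm{var}\,\mathcal L=O(x_n^2)$. For either sign of $\tau$, it follows that
$$P^n\{e^{\mathcal L}\ge4e^{-(1+\epsilon)x_n^2/2}\}\to1 .$$
So for large $n$, every event of $P^n$-probability at least $1/2$ has $P_\tau^n$-probability at least $e^{-(1+\epsilon)x_n^2/2}$.

Apply this to $\{t_n\le c^\top\beta\}$ with $\tau>0$, or to its complement with $\tau<0$, whichever event is more probable. On that event, the estimation error under $P_\tau$ is at least $\sigma x_n/\sqrt n$. ∎

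### A.5 Proof of Theorem 4

*Part (i).* We use the change of measure argument of Bahadur (1960). Let $P$ be the law of Section 5. For $y>1$, put
$$P_y=(1-1/y)P+y^{-1}P(\,\cdot\mid U>y).$$
This law is in $\mathcal P_0$, has a finite third moment, and has coefficient at least 1. By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(P_y,P)\le y^{-1}\log\{1/P(U>y)\}\to0\quad\text{as }y\to\infty .$$
Let $F_n=\{t_n>1/2\}$. Consistency gives $P_y^n(F_n)\to1$, and the data processing inequality gives
$$n\,\mathrm{KL}(P_y,P)\ge P_y^n(F_n)\log\{1/P^n(F_n)\}-\log2 .$$
Since $y$ is arbitrary, $P^n(F_n)\ge e^{-n\epsilon_n}$ for large $n$ and some $\epsilon_n\to0$. We may take $\epsilon_n\ge1/n$. With $x_n^2=n\sqrt{\epsilon_n}$, eventually
$$P^n(\sqrt n\,t_n>x_n)\ge P^n(F_n)\ge e^{-\sqrt{\epsilon_n}\,x_n^2}.$$

*Part (ii).* We use a diagonal construction in the spirit of Ritov & Bickel (1990). We define laws $P_k\in\mathcal P_0$, with bounded $U$ and coefficients $\beta_k$, and increasing sample sizes $n_k$. Start with $n_0=1$ and with $U=\pm\sqrt2$ under $P_1$, independently of $T$. All conditional variances under the $P_k$ will remain in $[3/2,5/2]$.

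Given $P_k$ and $n_{k-1}$, choose an interval $J_k\subset(2^{-k},2^{-k+1})$ of length $r_k\le2^{-k-1}/n_{k-1}$. Let $P_k'$ agree with $P_k$ for $T\notin J_k$. For $T\in J_k$, let $U=\beta_k\pm\sigma_k$ with equal probabilities.

The information at $P_k'$ is at least $r_k/\sigma_k^2$, and $t_n$ is efficient there. We can therefore choose $\sigma_k^2\le2^{-k-3}$ so small that, for all sufficiently large $n_k$,
$$(P_k')^{n_k}(F_k)\le e^{-2k^2},\qquad F_k=\{|t_{n_k}-\beta_k|>n_k^{-1/2}\}. \tag{A.8}$$
Put $\delta_k=k/\sqrt{n_k}$, and obtain $P_{k+1}$ from $P_k'$ by two changes.

1. For $t\notin J_k$, multiply the conditional law of $U$ by $1+\delta_k(u-\beta_k)/v(t)$.
2. For $t\in J_k$, mix in an atom of probability $\delta_k^2/2$ at $\beta_k+2/\delta_k$.

The conditional mean is now $\beta_{k+1}=\beta_k+\delta_k$ for every $t$. Since $U$ is bounded under $P_k$, we can take $n_k$ so large that (A.8) and the following statements all hold:

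- the multipliers in change 1 are within $2^{-k-2}$ of 1;
- the variances off $J_k$ change by at most $2^{-k-2}$;
- the variance on $J_k$, which is $2+(1-\delta_k^2/2)\sigma_k^2-\delta_k^2$, is within $2^{-k-2}$ of 2;
- $\delta_k\le2^{-k-1}/n_{k-1}$.

This keeps all conditional variances in $[3/2,5/2]$ and completes the induction.

Change 1 has $\chi^2$ divergence at most $\delta_k^2$. Change 2 moves total mass $r_k\delta_k^2/2$. By (A.8) and the Cauchy–Schwarz inequality,
$$P_{k+1}^{n_k}(F_k)\le\frac{k^2r_k}2+\{(1+\delta_k^2)^{n_k}e^{-2k^2}\}^{1/2}\le\frac{k^2r_k}2+e^{-k^2/2}\to0 .$$

The total variation distance between $P_k$ and $P_{k+1}$ is at most $r_k+\delta_k\le2^{-k}/n_{k-1}$. So the $P_k$ converge to a law $P$ that is within $2^{-k}/n_k$ of $P_{k+1}$. Consequently $P^{n_k}(F_k)\to0$.

Each $t$ lies in at most one $J_k$. From some step onwards, its conditional law is changed only by multipliers whose deviations from 1 are summable. That law thus converges on a fixed bounded support, and its mean and variance converge too. Hence $P\in\mathcal P_0$, with $1\le v\le4$ and coefficient $\beta=\lim_k\beta_k\ge\beta_k+\delta_k$.

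Off $F_k$ we have $\sqrt{n_k}(t_{n_k}-\beta)\le1-k$. Therefore $\sqrt n(t_n-\beta)$ is not bounded in probability under $P$. ∎
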